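# Separable Nonnegative CANDELINC Is Identifiable from a Near-Minimal Set of Entries

Claude

*Autonomous unpublished manuscript*

## Abstract

Separable nnCANDELINC is a nonnegative Tucker model whose parameters are unique almost everywhere under Kruskal's rank condition, provided the whole tensor is known. This paper shows that the whole tensor is not needed. If the model has $d$ free parameters and the core is smaller than the tensor in every mode, then $d+1$ suitably chosen entries determine them, while $d-1$ never do. For large tensors with relatively small cores, $(1+\varepsilon)d$ uniformly random entries suffice with high probability, unless some slice has fewer observations than unknowns. Both results hold at every rank for which the core's CP decomposition is generically unique, a range far larger than Kruskal's.

## 1. Introduction

Tensor decompositions are used across the sciences to find latent structure in multiway data, and their parameters can be interpreted only if the data determine them. Such data are often incomplete. Identifiability must then be established from the entries that were observed.

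The canonical polyadic (CP) decomposition is unique under mild conditions (Kruskal, 1977; Sidiropoulos & Bro, 2000). Nonnegative Tucker needs further assumptions, usually sparse factor matrices (Saha et al., 2025). Hood & Schein (2026) instead give the $K_1\times\cdots\times K_N$ core a rank-$R$ CP structure with *latent anchors*, and prove uniqueness almost everywhere (a.e.) when $2R\le\sum_nK_n-N+1$. Stronger CP criteria are available, both deterministic (Lovitz & Petrov, 2023; Wang & Yuan, 2026) and generic (Taveira Blomenhofer & Casarotti, 2023; Massarenti & Mella, 2024). These criteria are also stated for fully observed tensors.

Less is known under partial observation. A generic point of a $d$-dimensional model is determined by $d+1$ generic linear measurements (Breiding et al., 2023), but entries are not generic measurements. Zhang (2019) recovers an unconstrained Tucker tensor from a minimal designed set of entries, which includes a block as large as the core. For random entries, Ashraphijuo & Wang (2017) and Ashraphijuo et al. (2019) give sufficient rates that do not match the parameter count. The closest result we know is that of Hamaguchi & Tanigawa (2024): a generic $I\times\cdots\times I$ tensor of *constant* CP rank $K$ is determined by $I\log I+(K+o(1))I\log\log I$ random entries. For the analogous problem of rigidity of random graphs, thresholds are known in constant dimension (Lew et al., 2023) and in dimension $o(\sqrt n)$ on $n$ vertices (Peled & Peleg, 2024).

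This paper strengthens the theorem of Hood & Schein (2026) by replacing the full tensor with a nearly minimal set of entries. For designed entries, the result is non-asymptotic and optimal up to one entry. For random entries, it gives the sharp threshold. It allows the core's sides to be a small constant fraction of the tensor's, and the rank to approach the core's parameter-count limit.

## 2. Model and Main Result

**Notation.** Let $N\ge3$ and $K_n\le\min(I_n,R)$. Put
$$K=\max_nK_n,\qquad I=\min_nI_n,\qquad J=\max_nI_n,\qquad D=\sum_nK_n-N+1.$$
A *cell* is an index $\mathbf i\in[I_1]\times\cdots\times[I_N]$. A *mode-$n$ slice* is the set of cells with a given $i_n$. A *box* is a product $P=P_1\times\cdots\times P_N$, and $P_{-n}$ omits its $n$th factor.

**Separable nnCANDELINC.** The model is
$$X=[\![\mathcal G;A^{(1)},\dots,A^{(N)}]\!],\qquad \mathcal G_{k_1,\dots,k_N}=\lambda\sum_{r=1}^R\gamma_r\prod_{n=1}^NW^{(n)}_{k_n,r},\qquad W^{(n)}=[\,\mathrm{Id}_{K_n}\mid W_0^{(n)}].$$
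Here $\lambda>0$, and $\boldsymbol\gamma$ and the columns of $A^{(n)}\in\mathbb R^{I_n\times K_n}$ and $W_0^{(n)}$ are probability vectors. The parameter space $\Theta$ has dimension
$$d=RD+\sum_nK_n(I_n-K_n).$$
In particular, $d\ge I_nK_n$ for every $n$.

**Identifying sets.** A set of cells $\Omega$ *identifies* the model if, for a.e. parameter in $\Theta$, every parameter in $\Theta$ with the same entries on $\Omega$ equals it up to permutation. Hood & Schein (2026, Theorem 2.3) show that the set of all cells identifies the model when $2R\le D$.

**The rank condition.** We assume only the following.

> **(U)** A generic sum of $R$ complex rank-one tensors of size $K_1\times\cdots\times K_N$ has no other decomposition into at most $R$ rank-one terms, up to order.

**Lemma 2.1.** *(Known.) Condition (U) holds if $2R\le D$. It also holds if $R\le D^{-1}\prod_nK_n-D-1$.*

The first case is Kruskal's theorem. In the second, the Segre variety is not $(R+1)$-defective (Taveira Blomenhofer & Casarotti, 2023, Theorem 1.1). Since it is smooth and $(R+1)D\le\prod_nK_n$, it is $R$-identifiable (Massarenti & Mella, 2024, Theorem 1.5). The compositional argument of Hood & Schein (2026) then gives the next lemma.

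**Lemma 2.2.** *Under (U), the set of all cells identifies the model.*

Our contribution is to remove almost all of those cells.

**Theorem 2.3.** *Assume (U).*

*(i) No set of fewer than $d$ cells identifies the model.*

*(ii) Some set of at most $d+\prod_{n:I_n=K_n}K_n$ cells identifies the model. This number is $d+1$ when $I_n>K_n$ for all $n$.*

*(iii) For all $\varepsilon\in(0,1]$ and $\rho\ge1$ there is $c=c(N,\rho,\varepsilon)>0$ with the following property. Suppose $K\le cI$ and $J\le I^\rho$, and sample $m\ge(1+\varepsilon)d$ cells independently and uniformly. With probability $1-o(1)$, the sampled cells identify the model if and only if, for every $n$, each mode-$n$ slice contains at least $K_n$ samples.*

The $o(1)$ is as $I\to\infty$, uniformly in $m$ and the other sizes. Proofs are in Appendix A. Part (ii) refines the design of Zhang (2019).

Part (iii) has three steps. First, we show that the Jacobian of the sampled entries has nearly full rank, by adapting the pinning technique for sparse random matrices (Coja-Oghlan et al., 2020) to a model with a dense core. Second, a closure argument in the style of Lew et al. (2023), combined with a theorem of Polishchuk & Spielman (1994), leaves finitely many values for almost every entry. Third, we eliminate the spurious values by counting them and then deleting one slice at a time, an idea from global rigidity (Tanigawa, 2015).

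*Remark 1.* The proofs recover the tensor among competitors with arbitrary complex parameters. Nonnegativity is used only to pass from the tensor to its parameters.

## 3. Consequences

### 3.1. Sample Sizes

In the experiment of Hood & Schein (2026), $N=3$, $I_n=10$, $K_n=8$ and $R=11$, so $d=290$. By part (ii), 291 of the 1000 entries identify the model.

Suppose $K=o(I)$, $J\le I^\rho$ and $d/(J\log J)\to\infty$. The slice condition in part (iii) then holds with high probability, by Chernoff's bound. The threshold for identifiability from random entries is therefore $(1+o(1))d$.

Suppose instead that $I_n=I$, that $K_n=K$ and $R$ are fixed, and that $m=I(\log I+(K-1)\log\log I+x+o(1))$. The slice counts of different modes are independent. The coupon collector limit of Erdős & Rényi (1961) then shows that the probability of identifiability tends to
$$\exp\!\big(-Ne^{-x}/(K-1)!\big).$$
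When $R=K$ the model is CP. By Remark 1, this lowers the second coefficient in the bound of Hamaguchi & Tanigawa (2024) from $K$ to the optimal $K-1$.

### 3.2. Large Cores

The constant $c$ must tend to zero with $\varepsilon$, even in Kruskal's range. Take $N=3$, $I_n=I$, $K_3=2$ and $K_1=K_2=R=\lfloor\alpha I\rfloor$, so that $d\sim2\alpha I^2$. Given a generic $A^{(3)}$, any two entries of a mode-3 fiber determine the rest. With high probability, the $(1+\varepsilon)d$ sampled entries thus have Jacobian rank at most
$$(1+o(1))\,I^2\,\mathbb E\min\{2,\mathrm{Poisson}(2\alpha(1+\varepsilon))\}.$$
For fixed $\alpha$ and small $\varepsilon$, this is less than $d$.

## 4. Conclusion

The uniqueness of separable nnCANDELINC survives the loss of nearly all entries, down to the number of free parameters. Our results concern exact entries and provide neither an efficient algorithm nor a bound on sensitivity to noise. These remain to be studied, as does the random threshold when the core is comparable in size to the tensor.

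## A. Proofs.

Order the modes so that $K=K_1\ge K_2\ge\cdots$. We drop the constraints on the $A^{(n)}$. Let $\theta$ list their entries, the weights $\lambda\gamma_r$, and the first $K_n-1$ entries of each column of each $W_0^{(n)}$. It has $p=d+\sum_nK_n$ coordinates. Each entry of $X(\theta)$ is a polynomial over $\mathbb Q$ of degree at most $2N+1$.

Call $\theta$ *generic* if its coordinates are algebraically independent over $\mathbb Q$. We may rescale the columns of the $A^{(n)}$ and compensate in the other parameters, keeping every rank-one term. This maps $\operatorname{int}\Theta\times\mathbb R_{>0}^{\sum K_n}$ diffeomorphically onto an open subset of $\mathbb R^p$. Hence a.e. point of $\Theta$ is represented by a generic $\theta$. Fix one and write $X=X(\theta)$.

Let $B=[K_1]\times\cdots\times[K_N]$. Up to column scaling, a general $K_n\times R$ matrix has the form $A[\mathrm{Id}\mid W_0]$ with the columns of $W_0$ summing to one. So $X|_B$ is a generic sum of $R$ rank-one tensors.

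### Proof of Lemma 2.2.

Remove the mode-$n$ factor from each of the $R$ terms of $X|_B$. The resulting tensors are linearly independent, since a relation would let us change the mode-$n$ factors without changing the sum, contrary to (U). So the mode-$n$ unfoldings of $\mathcal G$ and $X$ have rank $K_n$.

Any parameter in $\Theta$ with tensor $X$ therefore has $\operatorname{col}\tilde A^{(n)}=\operatorname{col}A^{(n)}$. Restriction to the first $K_n$ coordinates is injective on this space, so (U) shows that the rank-one terms agree up to order. The simplex constraints then determine $\lambda$, $\boldsymbol\gamma$ and the products $A^{(n)}W^{(n)}$, up to a common permutation. The columns of the normalized $A^{(n)}$ are the vertices of the convex hull of the columns of that product, and they determine $W^{(n)}$. □

### Three basic facts.

A *completion* of $\Omega$ is a tensor $\tilde X=X(\tilde\theta)$, with $\tilde\theta\in\mathbb C^p$, that equals $X$ on $\Omega$. Automorphisms of $\mathbb C$ act transitively on generic points. So if $X$ is the only completion of $\Omega$ for our fixed $\theta$, the same holds for every generic $\theta$, and $\Omega$ identifies the model by Lemma 2.2.

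Let $a^{(n)}_i$ be row $i$ of $A^{(n)}$. Let $s_n(\mathbf i)\in\mathbb R^{K_n}$ be the contraction of $\mathcal G$ with the rows $a^{(l)}_{i_l}$, $l\ne n$, so that $X_{\mathbf i}=\langle a^{(n)}_{i_n},s_n(\mathbf i)\rangle$. A subset of a mode-$n$ slice is *spanning* if its vectors $s_n(\mathbf i)$ span $\mathbb R^{K_n}$. Put $\delta=NK/I$.

**(F1)** Draw a row independently in each mode, so that in mode $n$ every proper subspace has probability at most $\delta_n$. A nonzero multilinear form then vanishes with probability at most $\sum_n\delta_n$, as one sees by substituting one argument at a time. Any $K_n$ rows of $A^{(n)}$ are independent, so for uniform rows the bound is $\delta$. As the unfoldings of $\mathcal G$ have full row rank, every subset of a slice with density above $\delta$ is spanning.

**(F2)** Let $\operatorname{cl}(\Omega)$ be the set of cells $\mathbf i$ for which $X_{\mathbf i}$ is algebraic over $\mathbb Q(X|_\Omega)$. By the Jacobian criterion, these are the cells whose gradient lies in the span of the gradients on $\Omega$. Suppose a rational polynomial $\mu$ has $\mu(\theta)$ algebraic over $\mathbb Q(X|_\Omega)$. Then for every completion, $\mu(\tilde\theta)$ is a root of the minimal polynomial of $\mu(\theta)$. Indeed, clearing denominators gives a polynomial identity in $\theta$, which also holds at $\tilde\theta$.

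**(F3)** Call a set $F$ of cells *saturated* if it has this property: whenever $F$ contains a box $P$ with all $|P_l|\ge K_l$ and a spanning subset of $\{i\}\times P_{-n}$, it contains all of $\{i\}\times P_{-n}$. Every closure is saturated, and so is the set where a completion agrees with $X$.

To see this, take a nonzero $K_n\times K_n$ minor of the mode-$n$ unfolding of $X$, with rows in $P_n$ and columns from the spanning subset. Border it with row $i$ and any other column in $P_{-n}$. The bordered minor vanishes. This expresses the corner entry as a rational function of entries in $F$, by the same formula for $X$ and $\tilde X$.

### Proof of Theorem 2.3 (i) and (ii).

A polynomial map from $\Theta$ to fewer than $d$ coordinates is constant along a curve through a.e. point, by the constant rank theorem. This proves (i).

For (ii), choose cells $\mathbf c_1,\dots,\mathbf c_K\in B$ such that $(\mathbf c_r)_n=r$ whenever $r\le K_n$, and such that they stay distinct when the first coordinate is dropped. This is possible because $K_1\le\prod_{n\ge2}K_n$, by the rank of the first unfolding. Let $\Omega_1$ be the union, over $n$ and $r\le K_n$, of the mode-$n$ fibers through $\mathbf c_r$. Let $C_n$ be the $I_n\times K_n$ matrix formed by these fibers of $X$.

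Consider the sum of the $K\le R$ indicator tensors of the $\mathbf c_r$ on $B$. For this tensor, the top $K_n\times K_n$ block of each $C_n$ is the identity. At its factors, the image of the derivative of the CP map contains every coordinate direction in $\Omega_1\cap B$. Since $X|_B$ is generic, its top blocks are therefore invertible and its entries on $\Omega_1\cap B$ are algebraically independent.

Extend $\Omega_1\cap B$ to a set $\Omega_0\subseteq B$ indexing a transcendence basis of $\mathbb Q(X|_B)$. Then $|\Omega_0|\le RD$, so $|\Omega_0\cup\Omega_1|\le d$. Let $\Omega_2$ consist of the cells with $i_n=K_n+1$ in every mode where $I_n>K_n$.

Let $\tilde X$ be a completion of $\Omega_0\cup\Omega_1\cup\Omega_2$. Its mode-$n$ unfolding has rank at most $K_n$ and contains the columns of $C_n$. Hence
$$\tilde X-X=[\![(\tilde X-X)|_B;L_1,\dots,L_N]\!],\qquad L_n=A^{(n)}\big(A^{(n)}_{\rm top}\big)^{-1}.$$
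By (F2), the entries of $(\tilde X-X)|_B$ are algebraic over $\mathbb Q(X|_B)$. The entries in row $K_n+1$ of $L_n$, over all modes where that row exists, are algebraically independent over this field. So vanishing on $\Omega_2$ forces $(\tilde X-X)|_B=0$, and $\tilde X=X$. □

### Proof of Theorem 2.3 (iii).

We choose constants in the order $\zeta,\beta,\eta,\xi,c$, each sufficiently small in terms of $N,\rho,\varepsilon$ and the earlier ones. Note that $\delta\le Nc$. We write w.h.p. for "with probability $1-o(1)$". We often use the bound $\Pr(Y\ge x)\le(e\,\mathbb EY/x)^x$ for binomial $Y$.

Suppose a mode-$n$ slice has fewer than $K_n$ samples. Perturb its row of $A^{(n)}$ orthogonally to their vectors $s_n(\mathbf i)$. This keeps $A^{(n)}$ positive and changes the tensor, but changes no sampled entry. The slice condition is therefore necessary.

Let $\Delta_n=m/I_n\ge(1+\varepsilon)K_n$ and $\pi_n=\Pr(\mathrm{Bin}(m,1/I_n)<K_n)$. Slice counts are negatively associated within a mode and independent across modes. If some $I_n\pi_n\ge I^{0.1}$, then Chebyshev's inequality shows that the slice condition fails w.h.p., and we are done.

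So assume $I_n\pi_n<I^{0.1}$ for all $n$. Then $(1-1/J)^m<J^{-0.9}$, and so
$$m\ge\tfrac12J\log J.\tag{1}$$
Put $t_n=\lceil4\zeta\Delta_n\rceil$. A mode-$n$ slice is *heavy* if it has at least $K_n+t_n$ samples, and *light* otherwise.

**Lemma A.1.** *W.h.p. the following hold.*

*(a) There are at most $\sqrt I$ light slices, and no sample lies in two of them. Two samples in a light slice share no other slice. Each heavy slice has at most one sample that lies in a light slice.*

*(b) The samples of a heavy mode-$n$ slice remain spanning after the removal of any $3\zeta\Delta_n$ or fewer.*

*(c) A mode-$n$ slice shares at most $\zeta\Delta_n$ samples with any other slice.*

*(d) Let $\mathcal B$ be a nonempty family containing at most a fraction $\eta$ of the slices of each mode. Then some member, of mode $n$ say, has at most $\zeta\Delta_n$ samples lying in other members.*

*(e) Every box $Q$ with all $|Q_n|\ge\eta I_n/2$ contains a sample.*

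*Proof.* (a) We have $K_n+t_n\le(1-\varepsilon/4)\Delta_n$. By Chernoff's bound, w.h.p. no mode with $\Delta_n\ge64\varepsilon^{-2}\log J$ has a light slice. In the other modes, $\Delta_n=O(\log I)$. The ratio of the binomial probabilities at $k+1$ and $k$ is at most $2\Delta_n/(k+1)$. For small $\zeta$, a slice of such a mode is thus light with probability at most
$$\pi_n\sum_{j\le t_n}\frac{(2\Delta_n)^j}{j!}\le\pi_n\Big(\frac{2e\Delta_n}{t_n}\Big)^{t_n}\le\frac{I^{0.2}}{I_n}.$$
Conditioning on the positions of two samples at most doubles this bound, and the bounds for two distinct slices multiply. In these modes the expected number of light slices is $O(I^{0.2})$, and each of the following has expected count $O(I^{-0.6}\log^2I)$:

- samples in two light slices;
- pairs of samples sharing a light slice and another slice;
- pairs of samples sharing a slice and lying in two further, distinct light slices.

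Markov's inequality gives (a).

(b) The first $K_n+t_n\le\Delta_n$ samples of a heavy slice are independent and uniform in it. If (b) fails, then fewer than $K_n$ of their vectors $s_n(\mathbf i)$ span a subspace containing at least $\zeta\Delta_n$ of the others. By (F1) and (1), this has probability at most $(4\delta^\zeta)^{\Delta_n}\le J^{-2}$.

(c) Each pair of slices fails with probability at most $(e/(\zeta I))^{\zeta\Delta_n}\le J^{-3}$.

(d) Let $b\in[1/J,\eta]$ be the largest fraction of a mode that $\mathcal B$ contains. If $\mathcal B$ fails, at least $\zeta bm$ samples lie in a member from that mode and in another member. Each sample does so with probability at most $Nb^2$. So $\mathcal B$ fails with probability at most
$$(eNb/\zeta)^{\zeta bm}\le b^{\zeta bm/2}.$$
There are at most $(e/b)^{NbJ}$ families with this $b$. By (1), their total failure probability is at most $b^{2bJ}\le J^{-2}$. Finally, $b$ takes at most $NJ$ values.

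(e) The failure probability is at most $2^{NJ}\exp(-(\eta/2)^Nm)$, which is $o(1)$ by (1). □

**Lemma A.2.** *Assume (a)–(d). Let $F$ be saturated and contain a box $P$ with all $|P_n|\ge(1-\eta)I_n$. If $F$ contains all samples outside a slice $v$, it contains the box formed by the heavy slices other than $v$. If $F$ contains all samples and the slice condition holds, it contains every cell.*

*Proof.* Remove $v$ and the light slices from $P$. Let $\mathcal B$ consist of the heavy slices, other than $v$, that are missing from $P$. If $\mathcal B$ is nonempty, take the member $u$ given by (d). By (a), (c) and (d), at most $2\zeta\Delta_n+1\le3\zeta\Delta_n$ of its samples lie outside $\{u\}\times P_{-n}$. By (b) and saturation, we may add $u$ to $P$. Repeat until $\mathcal B$ is empty.

For the second claim, do the same with no $v$, and then add the light slices one at a time. Each has at least $K_n$ samples, whose other indices are heavy and pairwise distinct in each mode by (a). Their vectors $s_n(\mathbf i)$ depend on disjoint generic rows, and the values of $s_n$ span $\mathbb R^{K_n}$. So these samples are spanning. □

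**Step 1: the Jacobian has nearly full rank.** Let $\mathcal T_0$ be the image of the derivative of $\mathcal G$ at $\theta$. Put $\mathcal T=\mathcal T_0\oplus\bigoplus_n\mathbb R^{I_n\times K_n}$ and $p_0=\dim\mathcal T\le p$. We identify the gradient of $X_{\mathbf i}$ with the functional
$$\phi(\mathbf i)=\phi_0(\mathbf i)+\phi_1(\mathbf i)+\dots+\phi_N(\mathbf i)\in\mathcal T^*,$$
whose parts take $(\dot{\mathcal G},\dot A^{(1)},\dots,\dot A^{(N)})$ to
$$\phi_0(\mathbf i):\ \dot{\mathcal G}\big(a^{(1)}_{i_1},\dots,a^{(N)}_{i_N}\big),\qquad \phi_n(\mathbf i):\ \big\langle\dot a^{(n)}_{i_n},s_n(\mathbf i)\big\rangle .$$
Let $U_{n,i}\subset\mathcal T^*$ be the $K_n$-dimensional space of functionals of $\dot a^{(n)}_i$. Put $U(\mathbf i)=\sum_nU_{n,i_n}$.

Set $h=\lceil8N/\xi^3\rceil K$ and $T=\lceil h/\xi\rceil$. Draw auxiliary uniform cells $\mathbf j_1,\mathbf j_2,\dots$, called *pins*, and a uniform $t\in\{0,\dots,T-1\}$, all independently. Let $Y_t=\sum_{k\le t}U(\mathbf j_k)$.

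**Lemma A.3.** *Fix a subspace $E\subseteq\mathcal T^*$, put $E_t=E+Y_t$, and let $\mathbf i$ be an independent uniform cell. With probability at least $1-4\xi$, either $\phi(\mathbf i)\notin E_t$ or all of $\phi_0(\mathbf i),\dots,\phi_N(\mathbf i)$ lie in $E_t$.*

*Proof.* We treat the core first. Call a cell $\mathbf k$ *tied* at time $t$ if $\phi_0(\mathbf k)\in E_t+U(\mathbf k)$. This holds whenever $\phi(\mathbf k)\in E_t$. Let $\tau$ be the first time at which a fraction at least $\xi$ of cells is tied, with $\tau=\infty$ if there is none. The event that $t<\tau$ and $\phi(\mathbf i)\in E_t$ has probability at most $\xi$. So does the event $\tau\le t<\tau+h$.

The coordinates of the $h$ pins after $\tau$ define a grid of $h^N$ cells, counted with multiplicity. The fraction of this grid that was tied at time $\tau$ has mean at least $\xi$ and variance at most $N/h$. It is therefore at least $\xi/2$, except with probability $\xi/2$.

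In each mode, the expected fraction of repeated indices among these pins is at most $h/I$. For small $c$, all these fractions are at most $\xi/(8N)$, except with probability $\xi/2$. By (F1), a nonzero multilinear form then vanishes on at most a fraction $NK/h+\xi/8<\xi/2$ of the grid. So the functionals $\phi_0(\mathbf k)$ of the tied grid cells span $\mathcal T_0^*$, and they all lie in $E_{\tau+h}$. Outside an event of probability $3\xi$, it follows that $\phi(\mathbf i)\in E_t$ implies $\mathcal T_0^*\subseteq E_t$.

It remains to show that $U_{1,i_1},\dots,U_{N,i_N}$ are independent modulo $E_t$, except with probability $\xi$. For fixed $t$, let $g_n(t)$ be the expected dimension of $U_{n,i_n}$ modulo $E_t$. Dependence means that, for some $n$, this dimension drops when we also quotient by the other $N-1$ spaces. Those spaces are independent of $i_n$ and are distributed as part of $U(\mathbf j_{t+1})$. The expected drop is thus at most $g_n(t)-g_n(t+1)$. Summing over $n$ and averaging over $t$ bounds the probability of dependence by $NK/T\le\xi$. □

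Now label the first $p_0$ samples, giving $\dim\mathcal T_0$ of them the label $0$ and $I_nK_n$ of them the label $n$. Consider the span of $Y_t$ and their gradients. One sample at a time, replace $\phi(\mathbf i)$ by the part named by its label. Apply Lemma A.3 with $E$ the span of the other current functionals. Each replacement raises the expected dimension by at most $4\xi$.

After all replacements, the functionals split into independent blocks. By (F1), label $0$ contributes at least $(1-\delta)\dim\mathcal T_0$ to the expected rank. Each mode-$n$ slice receives a binomial number of label-$n$ samples, with mean $K_n$ and variance at most $K_n$. It therefore contributes at least $(1-\delta)(K_n-\sqrt{K_n})$. Hence the original $p_0$ gradients have expected rank at least
$$(1-\delta-4\xi)p_0-\sum_nI_n\sqrt{K_n}-NKT\ \ge\ p_0-7\xi m.$$
Here we used $I_n\sqrt{K_n}\le\sqrt{Jm}=o(m)$ and $K^2\le cKI\le cm$. Changing one sample changes the rank by at most one. By the bounded differences inequality, w.h.p.
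$$\text{the first }p\text{ gradients have rank at least }p_0-8\xi m.\tag{2}$$

**Step 2: the closure contains a large box.** We use the bivariate testing theorem of Polishchuk & Spielman (1994). Let $f,g$ be functions on an $s\times s$ grid in a field. Suppose $f$ is a polynomial of degree at most $k$ along each row, and $g$ along each column. Suppose also that they differ on less than a fraction $\sigma^2$ of the grid, where $s>2\sigma s+2k$. Then some polynomial of degree at most $k$ in each variable agrees with both, outside a fraction less than $2\sigma^2$ of the grid.

**Lemma A.4.** *A closure of density at least $1-\eta/4$ contains a box $P$ with all $|P_n|\ge(1-\eta)I_n$.*

*Proof.* We begin with a claim about matrices. Let $A\in\mathbb R^{s\times K_1}$ and $A'\in\mathbb R^{s\times K_n}$ be jointly generic, with $s\ge4K$. *If $Z=UA^\top+A'V^\top$ has at most $s/100$ nonzero entries in each row and column, then $Z=0$.*

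The space of matrices of this form has the same dimension for all full-rank $A,A'$. For a fixed zero pattern, the claim is thus a Zariski-open condition over $\mathbb Q$, and it suffices to check it for Vandermonde matrices. Apply the theorem to $f=UA^\top$ and $g=-A'V^\top$, with $k=K$ and $\sigma=1/8$, to get a polynomial $q$. A column on which $g\ne q$ has at least $s/2$ disagreements, so there are fewer than $s/16$ such columns. In every row, then, $f=g=q$ at more than $K$ points. So $f=q$ everywhere, and likewise $g=q$. This proves the claim.

Choose $(\dot{\mathcal G},\dot A^{(1)},\dots,\dot A^{(N)})\in\mathcal T$ that is annihilated by $\phi(\mathbf i)$ exactly when $\mathbf i$ is in the closure. Let $\dot X$ be the corresponding derivative of $X$. Its zero set is the closure.

Fix $n\ge2$. Fix the indices in all modes other than $n$ and $1$ so that the resulting $I_n\times I_1$ section $Z$ of $\dot X$ has nonzero density at most $\eta/4$. The same section of $X$ is $A^{(n)}MA^{(1)\top}$ for a $K_n\times K_1$ matrix $M$. This matrix has rank $K_n$: if the weights with $r>K_n$ are set to zero, the anchors make its first $K_n$ columns diagonal and invertible. For some $V$ we have
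$$Z=\dot A^{(n)}MA^{(1)\top}+A^{(n)}V^\top.$$

Take the $I$ sparsest columns of $Z$ and, within them, the $I$ sparsest rows. For small $\eta$, discarding the densest rows and columns of this square leaves a square of side $s=\lceil I/2\rceil$ to which the claim applies. So $Z$ vanishes there. Let $P'$ be its set of columns.

The rows of $A^{(n)}$ in this square have rank $K_n$, so $V_{P'}^\top$ is a left multiple of $A^{(1)\top}_{P'}$. Every row of $Z$ restricted to $P'$ therefore lies in the row space of $A^{(1)\top}_{P'}$. It is either zero or has at least $s-K\ge I/4$ nonzero entries. Hence the set $P_n$ of rows vanishing on $P'$ has size at least $(1-\eta)I_n$. Since $MA^{(1)\top}_{P'}$ has a right inverse, $\dot A^{(n)}=A^{(n)}H_n$ on the rows $P_n$, for some matrix $H_n$.

It follows that, on $P_2\times\cdots\times P_N$, each mode-1 slice of $\dot X$ is a multilinear form in the rows of $A^{(2)},\dots,A^{(N)}$. By (F1), the slice either vanishes on that box or has nonzero density at least $1/2$. Take $P_1$ to be the slices of the first kind. □

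Since $p\le(1+N/I)d$, we can follow the first $p$ samples with a second and a third batch of $\lfloor\varepsilon m/5\rfloor$ samples each.

Let $v$ be a slice, and discard the samples in $v$. W.h.p. no slice has more than $\xi m$ samples. By (2), the second batch can then raise the rank at most $9\xi m$ times. While the closure has density below $1-\eta/4$, each new sample avoids $v$ and raises the rank with probability at least $\eta/5$. For $\xi\le\eta\varepsilon/500$, Chernoff's bound shows that the closure reaches density $1-\eta/4$ during this batch, except with probability $e^{-\Omega(m)}$.

Take a union bound over $v$ and apply Lemmas A.4 and A.2. W.h.p., for every slice $v$,
$$\operatorname{cl}(\text{samples outside }v)\ \supseteq\ \text{the box of heavy slices other than }v.\tag{3}$$

**Step 3: the completion is unique.** We first show that w.h.p. every completion of the sample agrees with $X$ on a fraction at least $\beta$ of cells.

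Let $\Omega'$ be the first two batches, whose closure has density at least $1-\eta/4\ge1-\beta$. By Bézout's inequality, the set of $\tilde\theta\in\mathbb C^p$ that complete $\Omega'$ has at most $(2N+1)^p$ irreducible components. By (F2), each entry in $\operatorname{cl}(\Omega')$ is constant on each component.

For a given component, let $F^*$ consist of the cells outside $\operatorname{cl}(\Omega')$, together with the cells where this constant equals $X_{\mathbf i}$. The component can contain a completion of the whole sample only if the third batch lies in $F^*$. If $F^*$ has density at most $2\beta$, this has probability at most $(2\beta)^{\lfloor\varepsilon m/5\rfloor}$. For small $\beta$, a union bound excludes all such components, which proves the assertion.

Now assume the slice condition and all the events above. Let $\tilde X$ be a completion of the sample, let $P$ be the box of heavy slices, and let $F\subseteq P$ be the set where $\tilde X=X$. For $v\in P_n$, let $F_v\subseteq P_{-n}$ be the section of $F$ at $v$. It is spanning by (a) and (b). We claim that, for $u,v\in P_n$,
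$$F_u\cap F_v\text{ is spanning}\quad\Longrightarrow\quad F_u=F_v.\tag{4}$$

Let $\mathbb K$ be the algebraic closure of the field generated by all coordinates of $\theta$ except $a^{(n)}_v$. Consider the mode-$n$ unfolding of $\tilde X|_P$. By (3) and (F2), its rows other than $v$ have entries in $\mathbb K$. They have rank $K_n$, because a nonzero minor of $X$ has a minimal polynomial with no zero root. So their span $\tilde S$ is defined over $\mathbb K$ and also contains row $v$.

Let $S$ be the row space of the matrix with columns $s_n(\mathbf i)$, indexed by $P_{-n}$. This matrix also has entries in $\mathbb K$. On $F_v$, row $v$ of $\tilde X$ equals the combination of its rows with coefficients $a^{(n)}_v$, and these coefficients are linearly independent over $\mathbb K$. So every functional over $\mathbb K$ that annihilates $\tilde S|_{F_v}$ annihilates $S|_{F_v}$.

As $S|_{F_v}$ has dimension $K_n$, we get $S|_{F_v}=\tilde S|_{F_v}$. Thus row $u$ of $\tilde X-X$, restricted to $F_v$, lies in $S|_{F_v}$. If it vanishes on a spanning subset, it vanishes on all of $F_v$. This gives $F_v\subseteq F_u$, and (4) follows by symmetry.

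Call $u,v\in P_n$ equivalent if $F_u=F_v$. Then $F$ is a union of products of equivalence classes. Since $F$ has density at least $\beta/2$, at least $\beta I_n/4$ slices of mode $n$ have sections of density at least $\beta/4$. By (4) and (F1), inequivalent sections overlap in density at most $\delta$. Inclusion–exclusion then shows that these slices fall into at most $8/\beta$ classes. So each mode has a class $Q_n$ with
$$|Q_n|\ge\beta^2I_n/32\ge\eta I_n.$$

By (e), the box $Q=Q_1\times\cdots\times Q_N$ contains a sample, so $Q\subseteq F$. If $u\in P_n$ has a sample in $\{u\}\times Q_{-n}$, then $F_u$ contains the spanning set $Q_{-n}$, and (4) gives $u\in Q_n$. So $(P_n\setminus Q_n)\times Q_{-n}$ contains no sample. By (e) and (a), $|Q_n|\ge(1-\eta)I_n$ for every $n$.

The set where $\tilde X=X$ is saturated and contains both $Q$ and all samples. Lemma A.2 gives $\tilde X=X$, and Lemma 2.2 completes the proof. □
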